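# Extracting at Most K Patterns under Exact Submodular Redundancy: A Polylogarithmic Bound from an Approximate Dilworth Theorem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xin, Cheng, Yan and Han formulated redundancy-aware top-$k$ pattern extraction as the *MMS* (Maximal Marginal Significance) problem. Their performance bound applies after the redundancy between patterns has been replaced by a surrogate built from a metric. We solve the problem approximately without this replacement. For selecting at most $k$ of $n$ patterns, we give a deterministic polynomial-time algorithm with ratio $O(\log^5 n\log k)$. It needs only a directed triangle inequality, which every monotone submodular significance measure satisfies. Under standard complexity assumptions, this inequality alone allows no constant ratio, and demanding exactly $k$ patterns allows no polylogarithmic ratio.

The algorithm rests on an approximate Dilworth theorem for short paths. For fixed $\epsilon>0$, every digraph with independence number $\alpha$ has a fractional cover of weight at most $\alpha/(1-\epsilon)$ by sets in which any two vertices are joined, in some direction, by a path of polylogarithmic length. The theorem also applies to max-min diversification with asymmetric distances satisfying the triangle inequality. There we find $(1-\epsilon)k$ points whose separation is within a polylogarithmic factor of the optimum for $k$ points.

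**General Terms:** Algorithms, Theory

**Keywords:** Pattern Extraction, Redundancy, Asymmetric Diversification, Chain Cover

## 1. INTRODUCTION

A useful short list of mined patterns should contain patterns that are significant and that do not repeat one another. Xin et al. [16] defined the redundancy of two patterns as the significance lost when they are taken together. They scored a set by its total significance minus a maximum spanning tree of redundancies. To optimize this score, they approximated redundancy through a metric distance and proved an $O(\log k)$ bound for the resulting model.

A metric cannot express a basic relation between patterns. Consider *theme extraction*, and measure a set of themes by the number of documents it covers. The theme "database" may make both "database index" and "database recovery" completely redundant, although these two share no document. A metric would put both at distance zero from the first theme, and hence from each other. The same happens in *feature selection* by entropy, where one attribute may determine two independent ones. In both examples the exact redundancy is available, but we know of no published bound for it better than the trivial factor $k$.

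The obstacle is that "adds little to" is a directed relation. If such a relation is symmetric, greedy selection works. If it is transitive, Dilworth's theorem [5] applies. Here it is only approximately transitive, because errors accumulate along paths. Kumpulainen, Adriaens and Tatti [9] met this obstacle in max-min diversification with asymmetric distances, and their antichain method loses a factor $6k$.

In this paper, we show that paths of polylogarithmic length suffice. Our central result (Theorem 3) is an approximate, fractional form of Dilworth's theorem for arbitrary digraphs, in which all pairs of a chain must be joined by short paths. It gives two polynomial-time algorithms under the directed triangle inequality:

- an $O(\log^5 n\log k)$-approximation for *MMS* with at most $k$ patterns (Theorem 5);
- an $O(\epsilon^{-3}\log^7(n/\epsilon))$-approximation for asymmetric max-min diversification that returns at least $(1-\epsilon)k$ points (Theorem 6).

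These are asymptotic guarantees with large constants, and we report no experiments.

Section 2 formulates the problems, and Section 3 examines the limits of approximation. Section 4 develops the method, and Section 5 presents the two applications. Related work is discussed in Section 6, and Section 7 concludes. The proofs are in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Significance and Exact Redundancy

Let $\mathcal P$ be a set of $n$ patterns, and let $k\ge2$. Following [16], we are given rational significances $S(p)$ and combined significances $S(p,q)=S(q,p)$. The *redundancy* and the *relative significance* are
$$R(p,q)=S(p)+S(q)-S(p,q),\qquad S(p|q)=S(p)-R(p,q).$$
As in [16], $0\le R(p,q)\le\min(S(p),S(q))$. Our only further assumption is the *directed triangle inequality*: for distinct $p,q,r$,
$$S(r|p)\le S(q|p)+S(r|q).\tag{1}$$

These conditions hold whenever $S$ comes from a monotone submodular function $f$ with $f(\emptyset)=0$, such as coverage, entropy or rank. Indeed,
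$$S(r|p)\le f(\{p,q,r\})-f(\{p\})=S(q|p)+f(\{p,q,r\})-f(\{p,q\})\le S(q|p)+S(r|q).$$
They also hold in the metric model of [16], by Claim 1 of its appendix.

**Definition 1.** *(Maximal Marginal Significance) For nonempty $Q\subseteq\mathcal P$, let $G_{ms}(Q)$ be $\sum_{p\in Q}S(p)$ minus the maximum $R$-weight of a spanning tree on $Q$. The MMS problem is to maximize $G_{ms}(Q)$ subject to $|Q|\le k$.*

For any root $p_0\in Q$, we can rewrite the objective as a minimum over spanning trees rooted at $p_0$:
$$G_{ms}(Q)=S(p_0)+\min\sum_{p\in Q\setminus\{p_0\}}S(p\,|\,\mathrm{parent}(p)).\tag{2}$$
The formulation in [16] asks for exactly $k$ patterns. Theorem 1 explains why we allow fewer.

### 2.2 Separated Sets and Short Chains

In a digraph, $d(u,v)$ is the least number of edges on a directed path from $u$ to $v$. A vertex set is *independent* if no edge joins two of its members, and $\alpha$ is the largest size of such a set. For vertex weights $x$, we write $x(A)=\sum_{v\in A}x_v$. A DAG is an acyclic digraph.

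**Definition 2.** *(Separated Set, Chain) A vertex set is $L$-separated if $\min(d(u,v),d(v,u))>L$ for all distinct members $u,v$. It is an $L$-chain if $\min(d(u,v),d(v,u))\le L$ for all members $u,v$.*

An $L$-chain contains at most one vertex of an $L$-separated set. Both applications reduce to the following task: given a digraph that contains an $L$-separated set of size $k$, find an independent set of nearly that size.

## 3. LIMITS OF APPROXIMATION

### 3.1 The Greedy Algorithms

Both algorithms of [16] select the most significant pattern. With exact redundancy, this choice alone can cost a factor $k/2$.

**Example 1.** *Let the patterns be a plane and $k$ distinct lines through its origin, and let significance be the dimension of the span. Every set containing the plane has $G_{ms}=2$. The $k$ lines have $G_{ms}=k$.*

The example also shows that $G_{ms}$ can exceed the joint significance of a set. All our *MMS* guarantees concern the objective $G_{ms}$.

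### 3.2 Hardness

**Theorem 1.** *Assume the Exponential Time Hypothesis. If exactly $k$ patterns are required, no polynomial-time algorithm for MMS has ratio polylogarithmic in $n$, even when the patterns are subspaces and significance is the dimension of the span.*

**Theorem 2.** *Assume the Unique Games Conjecture. On instances satisfying (1), MMS with at most $k$ patterns is NP-hard to approximate within any constant factor.*

Proofs. See Appendix. ∎

We do not claim that the instances in Theorem 2 come from submodular functions.

## 4. A METHOD BASED ON SHORT CHAINS

### 4.1 The Computational Model

A long path need not be a short chain. Joining two chains end to end can also double their distances. We therefore use paths that have a shortcut at every scale.

Fix positive integers $K\ge6$, $C$ and $T$, and put
$$D=KC,\qquad B=KT+D,\qquad W=TD+B.$$

**Definition 3.** *(Block) In a DAG, a 0-block is an edge, and its two ends are marked. For $i\ge1$, an $i$-block is a directed path from some $s$ to some $t$ such that:*

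1. *it is a concatenation, in any order, of exactly $T$ $(i-1)$-blocks, called its children, and at most $B$ single edges, called free edges;*
2. *$d(s,t)\le D$.*

*Its marked vertices are those of its children.*

The short path required by condition 2 may run anywhere in the DAG. Thus a block of an induced subgraph is also a block of the whole DAG. The size of a block grows exponentially with $i$, while the distances in it grow only linearly.

**Lemma 1.** *The marked vertices of an $i$-block form a $(2iW+1)$-chain with more than $T^i$ vertices. In polynomial time, we can find all pairs $(s,t)$ that are ends of an $i$-block, and one block for each pair.*

Proof. See Appendix. ∎

### 4.2 Removing One Level

The main step is a nearly lossless converse. If there is no $i$-block, then almost a $1/T$ fraction of the vertices spans no $(i-1)$-block, provided that $K$ and $T/C$ are large.

**Lemma 2.** *Let $H$ be a DAG with $N\ge1$ vertices, where $2NK\le2^C$. Suppose $i\ge1$ and $H$ has no $i$-block. Then there is a vertex set $U$ with*
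$$|U|\ge\Big(1-\frac5K\Big)\frac{N}{T+C}$$
*such that $H[U]$ has no $(i-1)$-block. It can be found deterministically in time polynomial in $N,K,C,T,i$.*

Proof. See Appendix. ∎

We outline the idea. Every vertex $s$ draws a radius and a bonus, and bids for the vertices within its radius. Its bid for $v$ is roughly its bonus plus the number of $(i-1)$-blocks it can traverse on the way to $v$. Since there is no $i$-block, the rounded winning bids take at most $T+C$ values, and these values divide the vertices into classes.

We discard a vertex if a winning bid there could fail to carry over the next edge. Such vertices are rare. Along a path inside one class, a winner then remains a winner. An $(i-1)$-block inside the class would raise this winner's rounded bid, which is impossible.

### 4.3 An Approximate Dilworth Theorem

Cycles are removed by standard directed ball growing [2, 14].

**Lemma 3.** *Let $G'$ be a digraph with $N\le2^C$ vertices, and let $1/\delta$ be a positive integer. In polynomial time, we can construct a DAG $H$ on at least $(1-\delta)N$ of its vertices with two properties. Vertices of $H$ that are adjacent in $G'$ are adjacent in $H$. Every edge $(u,v)$ of $H$ satisfies $d_{G'}(u,v)\le2C^2/\delta$.*

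Proof. See Appendix. ∎

For a digraph with $n$ vertices and a rational $\epsilon\in(0,1)$, set
$$\delta=\frac1{\lceil4/\epsilon\rceil},\quad \ell=\Big\lceil\log_2\frac n\delta\Big\rceil,\quad K=\frac{5\ell}\delta,\quad C=10\ell,\quad T=\frac{\ell C}\delta.$$
Let $h$ be the least integer with $T^h\ge n/\delta$, and let $M=T^h$. Define
$$\Lambda(n,\epsilon)=\begin{cases}2\ell W+1=O(\epsilon^{-2}\log^5(n/\epsilon))&\text{for DAGs,}\\[2pt](2\ell W+1)\cdot2C^2/\delta=O(\epsilon^{-3}\log^7(n/\epsilon))&\text{for general digraphs.}\end{cases}$$

**Algorithm 1** Chain or Independent Set

*Input:* a digraph $G=(V,E)$, weights $x\ge0$, accuracy $\epsilon$.

1. If some $x_v>1$, return the chain $\{v\}$. If $x(V)\le1$, return any one vertex as an independent set.
2. Form $G'$ by replacing each $v$ with a transitive tournament on $\lfloor Mx_v\rfloor$ copies. For each $(u,v)\in E$, add all edges from copies of $u$ to copies of $v$.
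3. If $G'$ is acyclic, let $H=G'$. Otherwise obtain $H$ from Lemma 3.
4. If $H$ has an $h$-block, return the originals of its marked vertices as a chain.
5. For $i=h,\dots,1$, replace $H$ by the subgraph $H[U]$ of Lemma 2.
6. Return the originals of the vertices of $H$ as an independent set.

**Theorem 3.** *Let $G$ be a digraph with $n$ vertices and rational weights $x\ge0$, and let $L=\Lambda(n,\epsilon)$. Algorithm 1 returns either an $L$-chain $A$ with $x(A)>1$, or an independent set of size at least $(1-\epsilon)x(V)$. It is deterministic and runs in time polynomial in the input size and $1/\epsilon$.*

*Consequently, the $L$-chains of $G$ can be given nonnegative weights of total at most $\alpha(G)/(1-\epsilon)$ so that the chains containing each vertex have total weight at least 1.*

Proof. See Appendix. ∎

The polylogarithmic form of $\Lambda$ is necessary.

**Proposition 1.** *For $\epsilon<1/2$, the alternative in Theorem 3 requires $L=\Omega(\log n/\log\log n)$, even for DAGs.*

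Proof. See Appendix. ∎

### 4.4 Searching for the Weights

It remains to find weights for which Algorithm 1 returns an independent set. We use multiplicative updates [1].

**Algorithm 2** Finding a Large Independent Set

*Input:* a digraph $G$, a target size $k$, accuracy $\epsilon$.

1. Set $\eta=\epsilon/2$, and set $y_v=1$ for all $v$.
2. Run Algorithm 1 with accuracy $\eta$ and weights $x=(1-\eta)k\,y/y(V)$.
3. If it returns an independent set, return that set.
4. If it returns a chain $A$, multiply $y_v$ by $1-\eta$ for each $v\in A$.
5. If more than $2k\ln n/\eta^2$ chains have been returned, report failure. Otherwise go to step 2.

**Theorem 4.** *Algorithm 2 runs in time polynomial in $n,k$ and $1/\epsilon$. Any set it returns is independent and has size at least $(1-\epsilon)k$. It does not fail if $G$ has a $\Lambda(n,\epsilon/2)$-separated set of size $k\ge1$.*

Proof. See Appendix. ∎

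## 5. TWO APPLICATIONS

### 5.1 Redundancy-Aware Pattern Extraction

Order the patterns by nonincreasing significance. Let $L=\Lambda(n,1/4)$, using the value for DAGs. For $\tau>0$, define a DAG $H_\tau$ on the patterns of significance at least $\tau$. It has an edge $(q,p)$ when $q$ precedes $p$ and $S(p|q)<\tau/L$.

We try every positive $\tau$ among the values $S(p)$ and $S(p|q)$, and every $j\in\{1,\dots,k\}$. For each pair, we run Algorithm 2 on $H_\tau$ with target $j$ and accuracy $1/2$. A returned set with more than $j$ patterns is trimmed to $j$. We report the candidate with the largest $G_{ms}$, or any one pattern if all significances are zero.

**Theorem 5.** *Suppose (1) holds, as it does for every monotone submodular significance measure. In deterministic polynomial time, this method returns a set $Q$ of at most $k$ patterns such that every set $Q^*$ of at most $k$ patterns satisfies*
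$$G_{ms}(Q^*)\le2L(1+\ln k)\,G_{ms}(Q)=O(\log^5n\log k)\,G_{ms}(Q).$$

Proof. See Appendix. ∎

### 5.2 Asymmetric Max-Min Diversification

Here we are given $n$ points with nonnegative, possibly asymmetric, distances $c(u,v)$ that satisfy the directed triangle inequality. The *diversity* of a set is the least $c(u,v)$ over ordered pairs of distinct members [9].

**Theorem 6.** *Let $\tau^*$ be the largest diversity of a set of $k$ points. In deterministic time polynomial in the input size and $1/\epsilon$, we can find at least $(1-\epsilon)k$ points with diversity at least $\tau^*/O(\epsilon^{-3}\log^7(n/\epsilon))$.*

Proof. See Appendix. ∎

## 6. RELATED WORK

The *MMS* objective is due to Xin et al. [16] and generalizes maximal marginal relevance [3]. Within their metric model, their $O(\log k)$ bound is stronger than Theorem 5 and holds for exactly $k$ patterns. Our contribution is to remove that model. Spanning-tree dispersion in metric spaces goes back to Halldórsson et al. [8]. Passing to one distance scale at a logarithmic loss, as we do for Theorem 5, is a familiar device for dispersion problems [4].

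Symmetric max-min diversification has a tight factor 2 [13]. For the asymmetric problem, the best published factor we know is $6k$ [9]. That algorithm also seeks independent sets in threshold digraphs, and it returns exactly $k$ points. Theorem 6 replaces the linear factor by a polylogarithmic one, at the cost of an $\epsilon$ fraction of the points.

Dilworth [5] covers a partial order by $\alpha$ chains, and Gallai and Milgram [7] cover any digraph by $\alpha$ paths. Two vertices of such a path can be at distance about $2\alpha$. Theorem 3 controls these distances, but its cover is fractional and approximate.

In Lemma 2, the random geometric radii and discarded boundaries come from Linial and Saks [10]. The random additive bonuses follow Miller, Peng and Xu [12]. To our knowledge, the new elements are the block hierarchy and the use of block counts as bids. Together they keep the loss at each level close to a factor of one.

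## 7. CONCLUSIONS

Under the directed triangle inequality, *MMS* with at most $k$ patterns has a polylogarithmic approximation, with no metric surrogate. The reason is that short chains approximately certify independence in every digraph.

Three questions remain open here. For DAGs, the best exponent of $\log n$ in Theorem 3 lies between 1 and 5. We do not know whether Theorem 6 extends to exactly $k$ points. Finally, submodular instances of *MMS* may admit a better ratio than general instances satisfying (1).

## 8. APPENDIX

### Proof of Lemma 1

An $i$-block is a simple path containing $T^i$ distinct 0-blocks. It therefore has at least $T^i+1$ marked vertices.

Let the block run from $s$ to $t$. We prove the chain property by induction, together with the claim that $d(s,z)$ and $d(z,t)$ are at most $iW+1$ for every marked $z$. The case $i=0$ is clear.

For $i\ge1$, let the $j$th child run from $s_j$ to $t_j$. Replacing children by their shortcuts shows that $d(s,s_j)$, $d(t_j,t)$ and $d(t_j,s_{j'})$, for $j<j'$, are all at most $TD+B=W$. This proves the claim. Marked vertices in the same child are handled by induction. For marked vertices in different children, the distance from the earlier to the later is at most
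$$2((i-1)W+1)+W\le2iW+1.$$

For the computation, suppose the end pairs of $(i-1)$-blocks are known. Form a graph on the states $(v,a)$ with $0\le a\le T$. An edge $(u,v)$ gives a step $(u,a)\to(v,a)$ of cost 1. An $(i-1)$-block from $u$ to $v$ gives a step $(u,a)\to(v,a+1)$ of cost 0. Then $s,t$ are the ends of an $i$-block exactly when $d(s,t)\le D$ and $(t,T)$ is reachable from $(s,0)$ at cost at most $B$. Stored shortest paths recover the block, which has fewer edges than the DAG has vertices. ∎

### Proof of Lemma 2

*Step 1: routes.* A *route* is a path written as a concatenation of $a\le T$ $(i-1)$-blocks and $b$ free edges. Its value is $Ka-b$. If $v$ is reachable from $s$, let $\lambda(s,v)$ be the largest value of a route from $s$ to $v$. It is computable as in Lemma 1, and $\lambda(v,v)=0$. For every edge $(v,v')$,
$$\lambda(s,v')\ge\lambda(s,v)-1.\tag{3}$$

Suppose $d(s,v)\le D$. Then $\lambda(s,v)\ge-D$, so an optimal route has $b\le KT+D=B$. If it had $a=T$, it would be an $i$-block. Hence $a\le T-1$, and one more block can be appended. Thus $d(s,v)\le D$ implies
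$$\lambda(s,v)\le K(T-1),\tag{4}$$
$$\lambda(s,v')\ge\lambda(s,v)+K\quad\text{if an $(i-1)$-block runs from $v$ to $v'$.}\tag{5}$$

*Step 2: bids.* Each vertex $s$ draws nonnegative integers $\pi_s$ and $\rho_s$ with
$$\Pr[\pi_s\ge j]=2^{-j},\qquad\Pr[\rho_s\ge j]=(1-1/K)^j\qquad(j\ge0).$$
We also draw $\theta$ uniformly from $\{0,\dots,K-1\}$. All draws are independent. An *overflow* occurs if some $\pi_s>C$ or some $\rho_s>D$. Since $D=KC$, its probability is at most $N(2^{-C}+e^{-C})\le1/K$.

Call $s$ *active* at $v$ if $d(s,v)\le\rho_s$. Its bid is then
$$Y(s,v)=\lambda(s,v)+K\pi_s+\theta.$$
An active $s$ is a *contender* at $v$ if $Y(s,v)>Y(s',v)-K$ for every $s'$ active at $v$. A contender is *fragile* if $\rho_s=d(s,v)$ or if $K$ divides $Y(s,v)$. Let $Z$ be the set of vertices that have a fragile contender.

*Step 3: few contenders are fragile.* Fix $v$ and $s$. Condition on all draws except $\pi_s$, and suppose $s$ is active at $v$. Then $s$ is a contender exactly when $\pi_s\ge j$, for some integer $j\ge0$. If $\pi_s\ge j+1$, then $s$ is the unique highest bidder at $v$. Therefore
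$$\Pr[s\text{ is a contender at }v]\le2\Pr[s\text{ is the unique highest bidder at }v].$$
Summing over $s$, the expected number of contenders at $v$ is at most 2.

The event that $s$ is a contender at $v$ does not depend on $\theta$. It depends on $\rho_s$ only through the condition $\rho_s\ge d(s,v)$. Given this event, each of the two conditions for fragility therefore has probability $1/K$. So the expected number of fragile contenders at $v$ is at most $4/K$.

Let $X=N$ if an overflow occurs. Otherwise let $X$ be the number of pairs $(s,v)$ such that $s$ is a fragile contender at $v$. We have shown that $\mathbb E[X]\le5N/K<N$. Any outcome with $X\le5N/K$ has no overflow and satisfies $|Z|\le5N/K$.

*Step 4: derandomization.* We find such an outcome by conditional expectations. Merge all overflowing values of each variable into one symbol, so that each variable has polynomially many values.

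Under any partial assignment, the probability of no overflow is an explicit product. Consider also the event that there is no overflow and $s$ is a fragile contender at $v$. Its probability is a sum over the values of $(\theta,\pi_s,\rho_s)$. Each term is a product over $s'\ne s$, because the remaining conditions concern the independent pairs $(\pi_{s'},\rho_{s'})$ separately. Thus the conditional expectation of $X$ can be computed exactly in polynomial time. We fix the variables one at a time without increasing it.

*Step 5: classes.* For the outcome just found, define
$$\psi(v)=\max\{\lfloor Y(s,v)/K\rfloor: s\text{ is active at }v\}.$$
Any $s$ attaining this maximum is a *winner* at $v$. Every winner is a contender.

Since $v$ is active at itself, $\psi(v)\ge0$. By (4) and the absence of overflow, every bid is at most $K(T-1)+KC+K-1$. So $\psi(v)\le T+C-1$. Let $U$ be the largest of the sets $\{v\notin Z:\psi(v)=j\}$. It has the required size.

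Let $(v,v')$ be an edge of $H[U]$, and let $s$ be a winner at $v$. Since $v\notin Z$, the contender $s$ is not fragile. Hence $d(s,v)<\rho_s$, and $s$ is active at $v'$. Also, $K$ does not divide $Y(s,v)$, so (3) gives
$$\lfloor Y(s,v')/K\rfloor\ge\lfloor Y(s,v)/K\rfloor=\psi(v)=\psi(v').$$
Thus $s$ is a winner at $v'$.

Finally, suppose $H[U]$ has an $(i-1)$-block from $u$ to $u'$. This is also a block of $H$. A winner $s$ at $u$ remains a winner along the block, so it is active at $u'$. Since $d(s,u)\le\rho_s\le D$, inequality (5) gives $Y(s,u')\ge Y(s,u)+K$. Hence $\psi(u')\ge\psi(u)+1$, although $\psi$ is constant on $U$. This is a contradiction. ∎

### Proof of Lemma 3

Let $\beta=\delta/C$ and $r=C^2/\delta$, so that $(1+\beta)^r\ge2^C\ge N$. Suppose a strong component $A$ of the current graph contains $u,v$ such that the distance from $u$ to $v$ inside $A$ exceeds $2r$. Inside $A$, the out-ball of radius $r$ around $u$ and the in-ball of radius $r$ around $v$ are disjoint. One of them has at most $|A|/2$ vertices.

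Let $A_0\subseteq\dots\subseteq A_r$ be the balls with that center and direction. Some $j<r$ satisfies $|A_{j+1}|\le(1+\beta)|A_j|$. Delete $A_{j+1}\setminus A_j$, which is nonempty by strong connectivity, and charge $\beta$ to each vertex of $A_j$. Every charged vertex now lies in a strong component contained in $A_j$, so its component has at least halved.

Repeat while possible. Each vertex is charged at most $C$ times, so at most $\delta N$ vertices are deleted. To obtain $H$, keep the edges between different strong components, and replace the edges inside each component by a transitive tournament. The result is acyclic and has both required properties. ∎

### Proof of Theorem 3

Step 1 is correct, so assume that all $x_v\le1$ and $x(V)>1$. We have $1\le h\le\ell$ and $n/\delta\le M<Tn/\delta$. The number $N$ of copies satisfies
$$(1-\delta)Mx(V)\le Mx(V)-n\le N\le nM\le10\ell^24^\ell.$$
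Since $K\le5\ell2^\ell$, we get $2NK\le100\ell^38^\ell\le2^{10\ell}=2^C$. Thus the size conditions of Lemmas 2 and 3 hold throughout, and the running time is polynomial.

If $G$ is acyclic, then so is $G'$. A path in $G'$ projects to a walk in $G$ of no greater length. Suppose step 4 finds a block. By Lemmas 1 and 3, the originals of its marked vertices form an $L$-chain $A$. They have more than $M$ copies, so $x(A)>1$.

Otherwise, step 5 ends with a DAG that has no 0-block, and hence no edge. Its vertices are independent in $G'$. Their originals are therefore distinct and independent in $G$. Since $5/K=C/T=\delta/\ell$, their number is at least
$$(1-\delta)N\,\frac{(1-\delta/\ell)^h}{T^h(1+\delta/\ell)^h}\ge(1-\delta)\frac NM\Big(1-\frac\delta\ell\Big)^{2\ell}\ge(1-\delta)^4x(V)\ge(1-\epsilon)x(V).$$

It follows that the linear program
$$\max\{x(V):x\ge0,\ x(A)\le1\text{ for every $L$-chain }A\}$$
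has value at most $\alpha(G)/(1-\epsilon)$. Its dual gives the fractional cover. ∎

### Proof of Proposition 1

We use the probabilistic construction of Erdős [6]: for $g\ge3$ and $c\ge2$, there is a graph with $n\le c^{O(g)}$ vertices, girth greater than $g$, and $\alpha\le n/c$. Take $g=3L$ and $c=2(L+1)$, and orient the graph acyclically.

List an $L$-chain in topological order as $v_1,\dots,v_m$. A shortest path from $v_1$ to $v_j$, followed by one from $v_j$ to $v_{j+1}$, has at most $2L$ edges. By the girth bound, it coincides with the shortest path from $v_1$ to $v_{j+1}$. So $d(v_1,v_j)$ strictly increases with $j$, and $m\le L+1$.

The weights $x_v=1/(L+1)$ give every $L$-chain weight at most 1, while $\alpha\le x(V)/2$. Since $n\le(2L+2)^{O(L)}$, and vertices of weight zero can be added, the bound follows. ∎

### Proof of Theorem 4

The running time follows from Theorem 3 and the limit in step 5. A returned set has size at least $(1-\eta)^2k\ge(1-\epsilon)k$.

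Let $O$ be a separated set as in the statement, and suppose $t$ chains have been returned. Each contains at most one vertex of $O$. So $\prod_{v\in O}y_v\ge(1-\eta)^t$, and hence $y(V)\ge(1-\eta)^{t/k}$. Each chain also held more than a $1/((1-\eta)k)$ fraction of $y(V)$ when it was returned. Therefore
$$(1-\eta)^{t/k}\le y(V)\le n\exp\Big(-\frac{t\eta}{(1-\eta)k}\Big).$$
Since $\frac{\eta}{1-\eta}+\ln(1-\eta)=\sum_{j\ge2}(1-\frac1j)\eta^j\ge\eta^2/2$, we obtain $t\le2k\ln n/\eta^2$. So the algorithm does not fail. ∎

### Proof of Theorem 5

Assume $G_{ms}(Q^*)>0$, and list $Q^*$ in the chosen order as $q_1,\dots,q_m$. Put $\gamma_1=S(q_1)$ and $\gamma_i=\min_{a<i}S(q_i|q_a)$ for $i>1$. By (2), $G_{ms}(Q^*)\le\sum_i\gamma_i$. Let $\gamma_{(j)}$ be the $j$th largest of these numbers. Since $\sum_{j\le k}1/j\le1+\ln k$, some $j\le m$ satisfies
$$j\gamma_{(j)}\ge G_{ms}(Q^*)/(1+\ln k).$$

Let $\tau=\gamma_{(j)}$, which is one of the values tried. Let $O$ consist of $j$ patterns $q_i$ with $\gamma_i\ge\tau$. They are vertices of $H_\tau$, because $S(q_i)\ge\gamma_i$. A path of at most $L$ edges from $q_a\in O$ to another $q_i\in O$ would have $a<i$. By (1), it would give $S(q_i|q_a)<\tau\le\gamma_i$, which is impossible. So $O$ is $L$-separated. As $\Lambda$ is nondecreasing in $n$, Theorem 4 yields an independent candidate $I$ with $j/2\le|I|\le j$.

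If $q$ precedes $p$ in $I$, then $S(p|q)\ge\tau/L$ by independence. In the other direction,
$$S(q|p)=S(p|q)+S(q)-S(p)\ge\tau/L.$$
Every member of $I$ also has significance at least $\tau$. Every term of (2) is thus at least $\tau/L$, so $G_{ms}(I)\ge j\tau/(2L)$. ∎

### Proof of Theorem 6

The case $\tau^*=0$ is trivial. Let $L=\Lambda(n,\epsilon/2)$, using the value for general digraphs. For each positive distance value $\tau$, form the digraph with an edge $(u,v)$ whenever $u\ne v$ and $c(u,v)<\tau/L$. Run Algorithm 2 on it.

For $\tau=\tau^*$, an optimal set is $L$-separated by the triangle inequality, so the run succeeds. Return the output for the largest successful $\tau$. It has at least $(1-\epsilon)k$ points and diversity at least $\tau^*/L$. ∎

### Proof of Theorem 1

The densest subgraph problem with size bound $b$ asks for at most $b$ vertices spanning the most edges. Manurangsi [11] proved that, under the Exponential Time Hypothesis, it has no polynomial-time $\nu^{1/(\log\log\nu)^c}$-approximation on $\nu$-vertex graphs, for some constant $c$.

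Take an instance with $m\ge1$ edges, $2\le b\le\nu$, and optimum $e^*$. Give each edge its own plane in a direct sum. The patterns are $4m$ distinct lines in each plane and, for each vertex, the sum of the planes of its edges. Let $k=n-b$.

Suppose a solution $Q$ omits the patterns of a vertex set $X$, which spans $e(X)$ edges. Then $|X|\le b$. In (2), attach each line to a retained endpoint of its edge whenever one exists, at cost 0. The vertex patterns cost at most $4m$ in total, and every other line costs at most 1. So $G_{ms}(Q)\le4m(1+e(X))$.

Conversely, omit the patterns of an optimal set of $b$ vertices. The lines of its edges have zero redundancy with every other retained pattern, so this solution has value at least $4me^*$.

A $\varrho$-approximation thus finds $X$ with $e(X)+1\ge e^*/\varrho$. The better of $X$ and a single edge is a $2\varrho$-approximation for densest subgraph. Since $n$ is polynomial in $\nu$, the ratio $\varrho$ cannot be polylogarithmic. ∎

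### Proof of Theorem 2

Svensson [15, Theorem 1.1] proved the following under the Unique Games Conjecture. For fixed $m\ge2$ and $\gamma>0$, it is NP-hard to distinguish two cases for a DAG $F$ with $w$ vertices:

- **Yes:** deleting at most $(1/m+\gamma)w$ vertices leaves no path on $m$ vertices.
- **No:** every induced subgraph on at least $\gamma w$ vertices has a path on at least $w^{1-\gamma}$ vertices.

Fix an integer $L\ge4$. Take $m=8L$ and $\gamma=1/(8L)$, and assume $w^{1-\gamma}>m$.

*A small gap.* Obtain $F'$ by replacing each vertex with a path on $L$ vertices, entered at its first vertex and left at its last. Define a DAG $G$ on $V(F')\times\{1,\dots,mL\}$. It has an edge $(a,t)\to(b,t')$ if $(a,b)$ is an edge of $F'$ and $t'\le t$, or if $a=b$ and $t'<t$.

In the Yes case, remove from $F'$ the paths of the deleted vertices. Let $t(a)\le mL$ be the largest number of vertices on a remaining path ending at $a$. There are at least $k_0=\lceil Lw-w/4\rceil$ pairs $(a,t(a))$, and we claim they are $L$-separated. A path of at most $L$ edges from $(a,t(a))$ to $(b,t(b))$ projects to a path of $F'$ too short to cross a removed path. This forces $t(b)>t(a)$, whereas the second coordinate never increases along an edge of $G$.

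In the No case, an independent set of $G$ assigns at most one value $t$ to each vertex of $F'$. The assigned values strictly increase along edges. So fewer than $w/2$ vertices of $F$ have their whole path assigned, and
$$\alpha(G)\le Lw-w/2\le(1-1/(4L))k_0.$$

*Amplification.* Let $j=\lceil4L\ln L\rceil$, and form the lexicographic power of $G$. Its vertices are $j$-tuples, with an edge between two tuples when $G$ has that edge in their first differing coordinate. This is a DAG with independence number $\alpha(G)^j$.

The $j$th power of an $L$-separated set is $L$-separated. Indeed, by acyclicity, a path between two tuples keeps their common prefix fixed. It therefore projects to a path of no greater length in their first differing coordinate.

Let the power have $\nu$ vertices. Take $L\nu$ disjoint copies of it, and set $k=L\nu k_0^j$. The resulting DAG has an $L$-separated set of size $k$ in the Yes case. It has $\alpha\le k/L$ in the No case.

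*The MMS instance.* The patterns are the vertices of this DAG. Choose significances in $\{L,2L,\dots,\nu L\}$ that strictly decrease along edges. Put
$$e(p,q)=\min(L,d(p,q),d(q,p)),\qquad R(p,q)=\min(S(p),S(q))-e(p,q).$$
Then $R$ is in the permitted range, and $S(p|q)=(S(p)-S(q))_++e(p,q)$.

To check (1), observe that
$$(S(q)-S(p))_++(S(r)-S(q))_+-(S(r)-S(p))_+$$
is a nonnegative multiple of $L$. If it is positive, it is at least $e(p,r)$, and (1) follows. If it is zero, then $S(q)$ lies between $S(p)$ and $S(r)$. Any paths joining $p$ with $q$ and $q$ with $r$ then concatenate. Hence $e(p,r)\le e(p,q)+e(q,r)$, and (1) follows again.

In the Yes case, the separated set has $G_{ms}\ge kL$ by (2). In the No case, take any set $Q$ of at most $k$ patterns and root it at its most significant member, at cost at most $\nu L\le k$. Attach each pattern that has an in-neighbor in $Q$ to that neighbor, at cost 1. The remaining patterns are independent, so there are at most $k/L$ of them. Attach them to the root, at cost at most $L$ each. Thus $G_{ms}(Q)\le3k$. The gap $L/3$ is an arbitrarily large constant. ∎
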